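# How Many Outliers Can a Linear Program Trim?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider logistic regression and binary classification in $\mathbb R^p$ with a sub-Gaussian design and $\lambda$ adversarial outliers per inlier. The RoLR estimator of Feng, Xu, Mannor and Yan maximizes a correlation whose sample weights are chosen by a linear program. We ask how robust this becomes when arbitrary linear constraints on weighted sample averages may be added, with arbitrary bounded features and auxiliary variables. The threshold is $\lambda=p^{-1/4}$. For every $\epsilon>0$, a program of polynomial size tolerates $\lambda=p^{-1/4-\epsilon}$, and no program of size $\exp(p^{o(1)})$ tolerates $p^{-1/4+\epsilon}$. With polynomially many samples, a constant ratio requires size $\exp(\Omega(p^{1/3}/\log^2p))$, although one semidefinite constraint suffices.

## 1 Introduction

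Given $n$ inliers and $n_1=\lambda n$ outliers, RoLR [10] screens out samples of large norm and then solves

$$\hat\beta\in\arg\max_{\|\beta\|\le1}\ \min_{w\in\mathcal W}\ \langle\beta,m(w)\rangle,\qquad m(w)=\frac1n\sum_iw_iy_ix_i, \tag{1}$$

where $\mathcal W=\{w:0\le w_i\le1,\ \sum_iw_i=n\}$. It was proposed as a way of resisting a constant fraction of outliers through linear programming. The standard methods with dimension-free guarantees instead bound an eigenvalue of the weighted covariance matrix.

Is the eigenvalue constraint necessary, or would a better polytope $\mathcal W$ do? The choice of polytopes is wide. One can constrain higher moments, tail frequencies, or statistics involving the labels, and auxiliary variables can encode exponentially many facets. We show that such constraints raise the tolerable ratio from RoLR's $O(p^{-1/2})$ to essentially $p^{-1/4}$, and no further. To our knowledge, this is the first superpolynomial separation between linear and semidefinite relaxations for outlier removal.

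The lower bound has two steps. First, a small linear program that accepts all Gaussian designs near $\mathcal N(0,I)$ must also accept certain *signed* convolutions of them along a random direction. Second, two such signed measures can be averaged into a probability distribution that is close to a clean model but has the opposite correlation.

## 2 Related Works

Kalai et al. [13] tolerate malicious noise of rate about $p^{-1/4}$ on the sphere by deleting close pairs of points. Our upper bound is a linear programming counterpart of that idea. Spectral outlier removal [15, 1] eliminates the polynomial dependence on $p$. Its soft version [1, 17] is a linear program with one constraint for every unit vector, that is, a semidefinite program; see also [6]. We show that this infinite family has no small substitute.

Earlier negative results concern convex margin losses [16, 8], statistical queries [7], or reductions from small-set expansion [11]. They do not separate linear from semidefinite relaxations.

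The closest work is on extension complexity [18]. Braun et al. [4] and Fawzi [9] show that certain spectrahedra have no small polyhedral approximations. Fawzi uses hypercontractivity, and the exponent $1/3$ appears there and in the communication bound of Klartag and Regev [14]. Inapproximability of a set of matrices does not settle our question, since a trimming rule may use any features and the attack must be an actual contaminated sample. We borrow from Chan et al. [5] the treatment of slacks as densities of high entropy, tested against a randomly planted instance. Our signed density is in the spirit of pseudo-calibration [2].

## 3 Trimming by Linear Programming

### 3.1 Problem Setup

The inliers are i.i.d., with $y\in\{\pm1\}$ and $\mathbb E[y|x]=\theta(\langle\beta^*,x\rangle)$, where $\|\beta^*\|=1$. The link $\theta$ is odd, nondecreasing and nonzero. This includes the logistic and sign models of [10], with or without latent Gaussian noise. Put $\eta=\mathbb EZ\theta(Z)$ for $Z\sim\mathcal N(0,1)$. We write $Pf=\int f\,dP$, and $C,c$ denote positive absolute constants. Throughout, $n\ge p\ge3$ and $0<\lambda\le1$.

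We use two classes of inlier laws.

* The sub-Gaussian class $\mathcal S$ contains the models, with any link, such that $\mathbb Ee^{\langle a,x\rangle}\le e^{\|a\|^2}$ for all $a$ and $P(yx)=\eta_P\beta^*$ with $\eta_P>0$. The last condition makes correlation maximization consistent.
* For $0<\tau\le1/2$, the class $\mathcal G(\theta,\tau)\subset\mathcal S$ contains the models with link $\theta$ and $x\sim\mathcal N(0,\Sigma)$, where $\|\Sigma-I\|_{\rm op}\le\tau$ and $\Sigma\beta^*=\beta^*$.

The adversary sees the inliers and adds $n_1=\lambda n$ points. Nothing is deleted.

### 3.2 Linear Trimming Rules

**Definition 1.** A *linear trimming rule* consists of a measurable screen $\mathcal X\subset\mathbb R^p\times\{\pm1\}$, measurable features $b:\mathbb R^p\times\{\pm1\}\to[-1,1]^D$, and a polyhedron
$$\mathcal K=\{m\in\mathbb R^D:\ \exists z,\ E_1m+E_2z\le e\}$$
described by $S$ inequalities, with $S,D\ge1$. These may depend on $n,p,\lambda$. The set $\mathcal W$ of *admissible* weights contains all $w\in[0,1]^{n+n_1}$ that sum to $n$, vanish on samples outside $\mathcal X$, and satisfy
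$$\operatorname{dist}_\infty\Big(\frac1n\sum_iw_ib(x_i,y_i),\ \mathcal K\Big)\le\zeta:=2\sqrt{\frac{\log(200D)}n}.$$
The output is given by (1). The rule is *valid* for a class if $Pb\in\mathcal K$ and $P(\mathcal X^c)\le1/(100n)$ for every $P$ in the class.

The tolerance $\zeta$ allows for sampling error. By Hoeffding's inequality, a valid rule admits the indicator of the inliers with probability at least $0.98$. RoLR corresponds to a norm screen and a vacuous $\mathcal K$.

### 3.3 Performance Limits and Guarantees

**Theorem 1.** *Consider a rule valid for $\mathcal G(\theta,\tau)$, and put $r=\log(SDnp)$ and $L=\log(np)$. In each case below there are an inlier law and an adversary such that, with probability at least $0.9$, every solution of (1) satisfies*
$$\langle\hat\beta,\beta^*\rangle\le\frac C\eta\sqrt{\frac pn}.$$

*(a) $\lambda\ge Cr^{3/4}L^{3/2}(\tau^2p)^{-1/4}$. The inlier law is in $\mathcal S$, with identity covariance and link $\tilde\theta(t)=\mathbb E\theta((t+Z)/\sqrt2)$.*

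*(b) $\lambda^4\min(\tau,\sqrt\lambda)\ge Cr^{3/2}L^3p^{-1/2}$. The inliers have design $\mathcal N(0,I)$ and link $\theta$.*

*(c) The screen and features ignore the labels, and $\lambda\ge Cr^{3/4}(\tau^2p)^{-1/4}$. The inliers have design $\mathcal N(0,I)$ and link $\theta$.*

In (a), the choices $\theta=\operatorname{sign}$ and $\theta(t)=\tanh(t/\sqrt2)$ give the classification and logistic models of [10] with unit latent noise.

**Theorem 2.** *Let $k\ge2$ be even and $p^{2k}\le n\le e^p$. There is a rule valid for $\mathcal S$, ignoring the labels, with $D=p^k$ and $S=O(p^k)$, such that for every $P\in\mathcal S$ and every adversary, with probability at least $0.9$,*
$$\|\hat\beta-\beta^*\|\le\frac C{\eta_P}\Big(\lambda^{1-1/k}(kp)^{1/4}+\sqrt{p/n}\Big).$$

Say that a rule *tolerates* $\lambda$ if it is valid for $\mathcal S$ and, whenever $\eta_P\ge1/10$, has error at most $1/2$ with probability at least $0.9$ against every adversary.

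**Corollary 1.** *Fix $\epsilon\in(0,1/4)$ and let $p$ be large.*

1. *Some rule with $S,D,n\le p^{O(1/\epsilon)}$ tolerates $\lambda=p^{-1/4-\epsilon}$.*
2. *No rule with $n\ge Cp$ and $\log(SDn)=p^{o(1)}$ tolerates $\lambda=p^{-1/4+\epsilon}$.*
3. *If $Cp\le n\le p^{O(1)}$, tolerating a fixed $\lambda>0$ requires $\log(SD)=\Omega(p^{1/3}/\log^2p)$.*

**Remark 1.** The semidefinite constraint $\frac1n\sum_iw_ix_ix_i^\top\preceq CI$ admits the inliers with high probability. By Cauchy–Schwarz, as in Section 8, it gives the familiar error $C(\sqrt\lambda+\sqrt{p/n})/\eta_P$. By Theorem 1(b), the separation persists when the link is known, the design is known to be Gaussian, and its covariance is known to within one percent. Some uncertainty is necessary, since an exactly known covariance can be imposed entry by entry.

**Remark 2.** As usual in extension complexity, $\mathcal K$ is fixed before the data are seen. Arbitrary preprocessing of the sample is excluded, since it could itself run a spectral algorithm. The exponent $1/4$ is sharp in (a) and (c). We do not claim sharpness for the dependence on $\lambda$ in (b), or for the exponent $1/3$.

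## 4 Objective Function

**Lemma 1.** *Suppose $\mathcal W\ne\emptyset$ and $\kappa>0$.*

*(i) If $\|m(w)-\kappa\beta^*\|\le\delta$ for all $w\in\mathcal W$, then $\|\hat\beta-\beta^*\|\le2\delta/\kappa$.*

*(ii) If $\|m(w)+\kappa\beta^*\|\le\delta$ for some $w\in\mathcal W$, then $\langle\hat\beta,\beta^*\rangle\le\delta/\kappa$.*

*Proof.* For (i), we may assume $\delta<\kappa$. The shortest vector $\hat m$ of the compact convex set $m(\mathcal W)$ is then nonzero, and $\hat\beta=\hat m/\|\hat m\|$, which gives the bound. For (ii), $\beta=0$ has value zero in (1), so $\langle\hat\beta,m(w)\rangle\ge0$. □

For example, take the design $\mathcal N(0,I)$. Outliers at $(-\sqrt p\,\beta^*,1)$ pass any norm threshold that retains the inliers. Giving them full weight shows, by (ii), that RoLR fails at $\lambda=2/\sqrt p$. The dimension-free leading term in [10] is derived with a screening radius of order $\sqrt{\log(np)/n}$, which under this design would discard the inliers too.

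## 5 Technical Lemmas for Proving Theorem 1

**Tools: Hermite tensors and hypercontractivity.** Define $H_j$ by $e^{\langle a,x\rangle-\|a\|^2/2}=\sum_j\langle a^{\otimes j},H_j(x)\rangle/j!$. Let $\Pi_j$ be the projection onto the $j$th Gaussian chaos. Tensor norms are Frobenius norms. We use the following standard facts [12], for $r\ge2$:

$$\|\langle U,H_j\rangle\|_2\le\sqrt{j!}\,\|U\|,\qquad\|\mathbb E[fH_j]\|=\sqrt{j!}\,\|\Pi_jf\|_2, \tag{2}$$

$$\|\Pi_jf\|_r\le r^{j/2}\|\Pi_jf\|_2,\qquad\|\Pi_jf\|_2\le r^{j/2}\|f\|_{1+1/r}. \tag{3}$$

**A random covariance.** In this section and the next, assume
$$r\ge\log p,\qquad T\ge1,\qquad T^2r^{3/2}\le c_0\tau\sqrt p, \tag{4}$$
where $c_0$ is a small absolute constant. Then $p$ and $r$ are large, and $r\le p^{1/3}$.

Let $q=p-1$ and $\varepsilon=\tau/(4\sqrt q)$. Let $\sigma\in\mathbb R$ and the entries of $W\in\mathbb R^{q\times q}$ be independent standard Gaussians. Set
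$$A=\varepsilon\Big(\frac{W+W^\top}2+\sigma I\Big),\qquad B=\{\|W\|_{\rm op}\le3\sqrt q,\ |\sigma|\le\sqrt q\}.$$
On $B$ we have $\|A\|_{\rm op}\le\tau$. Also $\mathbb P(B^c)\le e^{-q/4}$, even if the mean of $\sigma$ is shifted by at most one.

Let $\bar\gamma=\mathbb E[\mathcal N(0,I+A)\mid B]$. Given $B$, the law of $A$ is invariant under orthogonal conjugation. Comparing characteristic functions therefore gives
$$\bar\gamma=\mathbb E\,\mathcal N(0,\psi^2I),\qquad\psi^2\sim(1+A_{11}\mid B). \tag{5}$$
Here $\psi^2\in[1/2,3/2]$ is symmetric about $1$ and has variance at most $3\varepsilon^2$.

For a unit vector $\beta$, identify $\beta^\perp$ with $\mathbb R^q$. Let $\bar P_\beta$ be the law of $(t\beta+x',y)$, where $t\sim\mathcal N(0,1)$, $\mathbb E[y|t]=\theta(t)$, and $x'\sim\bar\gamma$ is independent of $(t,y)$. For a signed measure $K$ on $\mathbb R$ and $g\in\beta^\perp$, let $\bar P_\beta*K_g$ be the integral, against $K(ds)$, of the translates of $\bar P_\beta$ by $x\mapsto x+sg$.

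**Proposition 1.** *Assume (4) and $S,D\le e^r$, and suppose $Pb\in\mathcal K$ for all $P\in\mathcal G(\theta,\tau)$. Let $K$ be a symmetric signed measure on $[-T/\sqrt q,T/\sqrt q]$ with mass $1$ and total variation at most $9$. Then for every unit $\beta$ and standard Gaussian $g\in\beta^\perp$,*
$$\mathbb E_g\operatorname{dist}_\infty\big((\bar P_\beta*K_g)b,\ \mathcal K\big)\le e^{-r}.$$

To prove it, we imitate translation by a signed reweighting of the covariances. Let $J=\lceil5r\rceil$. For $|s|\le T/\sqrt q$, put $\omega=s^2/\varepsilon$, so that $\omega r^{3/2}\le5c_0$. Define
$$\xi_{s,g}(W,\sigma)=\Lambda(\sigma)\sum_{j=0}^J\frac{(2\omega)^j}{(2j)!}\langle H_j(W),H_{2j}(g)\rangle,\qquad\Lambda(\sigma)=e^{\omega\sigma-\omega^2/2}.$$
We regard $H_j(W)$ as a tensor of order $2j$ over $\mathbb R^q$. Below, $\mathbb E$ integrates over $(W,\sigma)$ only. Note that $\mathbb E\xi_{s,g}=1$.

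**Lemma 2.** *For square-integrable $f(W,\sigma)$, we have $\|\mathbb E[f\xi_{s,g}]\|_{L^2(g)}\le2\|f\|_2$. If $0\le f\le e^{15r}$ and $\mathbb Ef=1$, then*
$$\|\mathbb E[f\xi_{s,g}]-1\|_{L^r(g)}\le Cc_0.$$

*Proof.* Let $\tilde f(W)=\mathbb E_\sigma[f\Lambda]$. The $j$th term of $\mathbb E[f\xi_{s,g}]$ lies in the chaos of degree $2j$ in $g$. By (2), its $L^2$ norm is at most
$$(2\omega)^j\sqrt{j!/(2j)!}\ \|\Pi_j\tilde f\|_2. \tag{6}$$
Orthogonality and $\|\tilde f\|_2\le\|\Lambda\|_2\|f\|_2$ give the first claim.

For the second, the Hermite expansion of $\Lambda$ and (3) give $\|\Lambda-1\|_r\le2\omega\sqrt r$. By Hölder's inequality, the term $j=0$ satisfies
$$|\mathbb E\tilde f-1|\le\|f\|_{r/(r-1)}\|\Lambda-1\|_r\le2e^{15}\omega\sqrt r.$$
Since $0\le\tilde f\le e^{15r}$, it follows that $\|\tilde f\|_{1+1/r}\le2e^{15}$. By (6) and both parts of (3), the $j$th term has $L^r$ norm at most $2e^{15}(2\omega r^{3/2})^j$. Summing over $j\ge1$ completes the proof. □

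**Lemma 3.** *Let $\varphi:\mathbb R^q\to[-1,1]$ be measurable, and let $F(W,\sigma)=\mathcal N(0,I+A)\varphi$ on $B$. Then*
$$\Big\|\mathbb E[1_BF\xi_{s,g}]-\int\frac{\varphi(x+sg)+\varphi(x-sg)}2\,d\bar\gamma(x)\Big\|_{L^2(g)}\le Ce^{-5r}.$$

*Proof.* Write $\varphi_\Sigma=\varphi*\mathcal N(0,\Sigma)$. For $\Sigma\succeq I/2$, differentiating the Gaussian density and using (2) gives
$$\|\nabla^m\varphi_\Sigma(0)\|\le2^{m/2}\sqrt{m!}. \tag{7}$$
The heat equation gives $\nabla_W^jF=(\varepsilon/2)^j\nabla^{2j}\varphi_{I+A}(0)$. Hence $\|\nabla_W^jF\|\le(2\varepsilon j)^j\le1$ on $B$ for $1\le j\le J$.

Let $\mathbb E'$ denote expectation weighted by $\Lambda$, under which $\sigma\sim\mathcal N(\omega,1)$. We first show that
$$\big\|\mathbb E'[1_BFH_j(W)]-\mathbb E'[1_B\nabla_W^jF]\big\|\le2j\sqrt{j!}\,q^je^{-q/8}. \tag{8}$$
Fix a matrix $U$ of norm one, and condition on $\sigma$ and on the part of $W$ orthogonal to $U$. The section of $B$ is an interval. Integrating by parts $j$ times on it produces $2j$ boundary terms. Each is a derivative of $F$ times $H_{m-1}\phi$ at an endpoint, where $1\le m\le j$ and $\phi$ is the standard normal density.

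Up to sign, $H_{m-1}\phi$ at an endpoint is the integral of $H_m\phi$ over the adjacent outer half-line. By Cauchy–Schwarz, it is at most $\sqrt{m!}$ times the square root of the conditional probability of $B^c$. After averaging, the tensor in (8) has inner product at most $2j\sqrt{j!}\,e^{-q/8}$ in absolute value with every $U^{\otimes j}$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach's theorem). So each of the $q^{2j}$ entries obeys the same bound, which proves (8).

By (2) and (8), $\mathbb E[1_BF\xi_{s,g}]$ equals
$$\mathbb E'\Big[1_B\sum_{j=0}^J\frac{s^{2j}}{(2j)!}\langle\nabla^{2j}\varphi_{I+A}(0),H_{2j}(g)\rangle\Big] \tag{9}$$
up to an $L^2(g)$ error of $2J^2q^Je^{-q/8}\le e^{-5r}$.

The degree-$m$ Hermite component of $g\mapsto\varphi_{\Sigma-s^2I}(sg)$ is $\frac{s^m}{m!}\langle\nabla^m\varphi_\Sigma(0),H_m(g)\rangle$. By (7), its norm is at most $(\sqrt2|s|)^m$. The sum in (9) is therefore within $e^{-5r}$ of the even part of $g\mapsto\varphi_{I+A-s^2I}(sg)$.

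Finally, $\varepsilon\omega=s^2$, so $A-s^2I$ under $\mathbb E'$ has the law of $A$ under $\mathbb E$. Undoing the shift in $1_B$ and normalizing by $\mathbb P(B)$ costs at most $Ce^{-q/4}$. □

## 6 Proof of Proposition 1

*Proof.* For $(W,\sigma)\in B$, take the model in $\mathcal G(\theta,\tau)$ with parameter $\beta$ and covariance $I+A$ on $\beta^\perp$. Let $M(W,\sigma)\in\mathcal K$ be its vector of feature means. Each coordinate of $M$ has the form of $F$ in Lemma 3, with $\varphi(x')=\mathbb E_{t,y}b_l(t\beta+x',y)$.

Let $z(W,\sigma)$ be the auxiliary vector of least norm certifying $M\in\mathcal K$. It is measurable, and bounded by Hoffman's error bound for linear systems. Let $a_1,\dots,a_S\ge0$ be the slacks of the inequalities at $(M,z)$, extended by zero outside $B$. Slacks are affine in $(M,z)$. Thus, for any signed measure $\mu$ on $B$,
$$\mu(B)>0\ \text{ and }\ \mu a_i\ge0\ \text{ for all }i\quad\Longrightarrow\quad\mu M/\mu(B)\in\mathcal K. \tag{10}$$

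We use absolutely continuous $\mu$, so slacks with $\mathbb Ea_i=0$ can be ignored. Scale the others to have mean one. Let
$$\Omega=B\cap\{a_i\le e^{12r}\text{ for all }i\}.$$
By Markov's inequality, $\mathbb P(B\setminus\Omega)\le e^{-11r}$. Put $\xi_g=\int\xi_{s,g}K(ds)$, and let $\mu_g$ have density $1_\Omega\xi_g+e^{-2r}1_B$ with respect to the law of $(W,\sigma)$.

Since $\mathbb E\xi_g=1$,
$$\mu_ga_i=\mathbb E[(1_\Omega a_i+e^{-2r})\xi_g].$$
The function in parentheses, divided by its mean, is at most $e^{15r}$. Lemma 2 and the inequalities of Minkowski and Markov give
$$\mathbb P_g(\mu_ga_i<0)\le(9Cc_0)^r\le e^{-4r}.$$

Next apply Lemma 3 to each coordinate of $M$ and to the constant $1$, and integrate against $K$. By the first claim of Lemma 2, replacing $1_B$ by $1_\Omega$ adds an $L^2(g)$ error of at most $Ce^{-5r}$. Chebyshev's inequality and a union bound show that, with probability at least $1-Ce^{-3r}$, all $\mu_ga_i$ are nonnegative and
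$$|\mu_g(B)-1|\le2e^{-2r},\qquad\|\mu_gM-(\bar P_\beta*K_g)b\|_\infty\le2e^{-2r}.$$
By (10), the distance in the proposition is then at most $Ce^{-2r}$. It is always at most $10$, because $\mathcal K$ meets $[-1,1]^D$. Taking expectations finishes the proof. □

## 7 Proof of Theorem 1

*Proof.* Append to the rule the feature $1_{\mathcal X^c}$ and the inequality that its mean is at most $1/(100n)$. The enlarged $(b,\mathcal K)$ is still valid and has at most $e^r$ features and inequalities. Put $\lambda'=\lambda/1000$.

**Step 1: reduction to a distribution.** It suffices to find an inlier law $P^*$ with parameter $u$, and a probability measure $Q$, such that for some $\kappa\ge\eta/4$,

$$\begin{gathered}\operatorname{dist}_\infty(Qb,\mathcal K)\le\frac C{np},\qquad d_{\rm TV}(Q,P^*)\le\frac\lambda{100},\\ \|Q(yx)+\kappa u\|\le C\sqrt{p/n},\qquad Q\|x\|^2\le Cp.\end{gathered}\tag{11}$$

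Indeed, the adversary can couple each inlier optimally with a draw from $Q$. With probability at least $0.99$, at most $\lambda n$ pairs differ. The adversary adds the $Q$-draws from those pairs and fills the remaining positions arbitrarily. The data then contain all $n$ draws from $Q$. Let $w$ be their indicator.

These draws all pass the screen with probability at least $0.98$. By Hoeffding's inequality, their averages of the original features are within $\sqrt{2\log(200D)/n}$ of the means with probability at least $0.99$. On these events $w$ is admissible. By Chebyshev's inequality, $\|m(w)+\kappa u\|\le C\sqrt{p/n}$ with probability at least $0.99$. Lemma 1(ii) then gives the conclusion.

**Step 2: case (c).** Let $T=4/\lambda'$, and let $K$ be uniform on $\pm T/\sqrt q$. Then (4) holds. Fix $\beta$. Proposition 1 provides $g$ with $\sqrt q/2\le\|g\|\le2\sqrt q$ for which the distance is at most $2e^{-r}$.

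Put $u=g/\|g\|$, and let $P^*$ have design $\mathcal N(0,I)$, link $\theta$ and parameter $u$. Let $N$ be the law of $(x+sg,-\operatorname{sign}s)$, where $x$ is drawn from $\bar P_\beta$ and $s\sim K$ independently. Since the features ignore labels, $Nb=(\bar P_\beta*K_g)b$. Also $N(yx)=-Tg/\sqrt q$. Hence $Q=(1-\lambda')P^*+\lambda'N$ satisfies (11) with $\kappa\ge1$.

**Step 3: a signed construction for (a) and (b).** A rule that sees the labels can reject $N$, whose correlation is too large, so we need a different construction. For an angle $\alpha\in(0,\pi/4]$ chosen in Step 5 and a large constant $C_1$, set
$$\ell=\frac{C_1\sqrt L}{\lambda\sin\alpha},\qquad T=\ell L.$$
Condition (4) holds provided
$$r^{3/2}L^3\le c\,\lambda^2\tau\sqrt p\,\sin^2\alpha. \tag{12}$$

Let $h$ have density proportional to $e^{-|h|/\ell}$. Let $K^-$ be the law of $h/\sqrt q$ given $|h|\le T$, and define
$$K^+=4(1-\lambda')(\delta_0-K^-)+K^-.$$
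Both kernels satisfy the assumptions of Proposition 1.

Draw $\beta$ uniformly from the sphere and $g$ standard Gaussian in $\beta^\perp$. Put $v=g/\|g\|$ and $u=\beta\cos\alpha+v\sin\alpha$. Define the signed measure
$$R=\mathbb E\Big[\tfrac14\bar P_\beta*K_g^++\tfrac34\bar P_{-\beta}*K_g^-\ \Big|\ u,\|g\|\Big].$$
By Proposition 1 and convexity of the distance, we can fix $u$ and $\|g\|\in[\sqrt q/2,2\sqrt q]$ such that
$$\operatorname{dist}_\infty(Rb,\mathcal K)\le2e^{-r}. \tag{13}$$
Symmetric kernels of mass one preserve the mean of $yx$, and $\mathbb E[\beta\mid u,\|g\|]=u\cos\alpha$. Therefore
$$R(yx)=-\tfrac12\eta\cos\alpha\cdot u. \tag{14}$$

Let $P^+$ and $M^\pm$ be the conditional averages of $\bar P_\beta$ and $\bar P_{\pm\beta}*K_g^-$, respectively. These are probability measures, and
$$R=(1-\lambda')P^++O,\qquad O=\lambda'M^++\tfrac34(M^--M^+). \tag{15}$$

**Step 4: $O$ is almost nonnegative.** We claim that
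$$\big((1-\lambda')M^+-M^-\big)_+\ \text{ has mass at most }Ce^{-L}. \tag{16}$$
Both $M^\pm$ are invariant under orthogonal maps fixing $u$. It is therefore enough to compare the laws of $(y,\langle u,x\rangle,\|x\|^2)$. We may drop the conditioning $|h|\le T$, at a cost of $e^{-L}$ in total variation. By (5), the two laws are then those of
$$\big(y,\ \pm t\cos\alpha+X\sin\alpha,\ t^2+X^2+Y\big), \tag{17}$$
where $X=h\|g\|/\sqrt q+\psi Z$ and $Y=\psi^2\chi^2_{p-2}$.

Condition on $(t,y,\psi)$, so that $X$ and $Y$ are independent. With $\Delta=2t\cot\alpha$, consider the area-preserving bijection
$$X'=X+\Delta,\qquad Y'=Y+X^2-X'^2.$$
The minus version of (17) at $(X',Y')$ equals the plus version at $(X,Y)$.

Outside an event of probability $Ce^{-L}$,
$$|t|\le2\sqrt L,\qquad|X|\le3T,\qquad|Y/\psi^2-p|\le5\sqrt{pL}.$$
When these hold, $|\Delta|\le4\lambda\ell/C_1$ and $|Y'-Y|\le7T|\Delta|\le\lambda T^2/L\le\sqrt p$.

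The log-density of $X$ is $(2/\ell)$-Lipschitz, since convolution preserves this property of the Laplace density. It therefore changes by at most $8\lambda/C_1\le\lambda'/2$. The log-density of $Y$ has derivative
$$\frac{p-4}{2Y}-\frac1{2\psi^2},$$
which is $O(\sqrt{L/p})$ between $Y$ and $Y'$. By (4), this log-density changes by at most $C\lambda T^2/\sqrt p\le\lambda'/2$. Thus the joint density at $(X',Y')$ is at least $1-\lambda'$ times that at $(X,Y)$. Changing variables proves (16).

By (15) and (16), the negative part $O_-$ has mass at most $C/(np)$. Also $O_-\le M^+$ and $O_+\le M^-$. Let $Q$ be the normalization of $(1-\lambda')P^++O_+$.

The measures $P^+$ and $M^\pm$ have second moments $O(p)$, so $Q\|x\|^2\le Cp$. By Cauchy–Schwarz, $\|O_-(yx)\|\le C/\sqrt n$. Together with (13) and (14), this verifies all of (11) except the total variation bound, with $\kappa=\frac12\eta\cos\alpha$. Since $d_{\rm TV}(Q,P^+)\le\lambda'+C/(np)$, it remains to find $P^*$ within distance $\lambda'$ of $P^+$.

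**Step 5: the inlier law.** For (a), take $\alpha=\pi/4$, so that (12) holds. Let $P^*$ be $\bar P_u$ with the link replaced by $\tilde\theta$. By (5), it belongs to $\mathcal S$ and has identity covariance. By invariance, it suffices to compare the laws of $(y,\langle u,x\rangle,\|x\|^2-\langle u,x\rangle^2)$.

Under $P^+$, the coordinates of $x$ along $(\beta,v)$ are $(t,\psi Z)$. Replacing $\psi Z$ by $Z$ costs $C\,\mathbb E|\psi^2-1|\le C/\sqrt p$ in total variation. After rotating this plane, the triple becomes $(y,Z_1,Z_2^2+Y)$. Here $Z_1,Z_2$ are independent standard normals, $\mathbb E[y|Z_1]=\tilde\theta(Z_1)$, and $Y$ is independent of $(y,Z_1,Z_2)$.

Translating a $\chi^2_{p-2}$ variable by $a$ costs at most $C|a|/\sqrt p$ in total variation. The triple is thus within $C/\sqrt p$ of $(y,Z_1,Y)$. The same is true under $P^*$, where the last coordinate is $\psi^2Z^2+Y$. Hence $d_{\rm TV}(P^+,P^*)\le C/\sqrt p\le\lambda'$.

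For (b), run the construction with $\alpha=c\lambda$ and with $\tau$ replaced by $\min(\tau,c\sqrt\lambda)$. Validity is preserved and (12) holds. Let $P_\beta$ be the model with design $\mathcal N(0,I)$ and link $\theta$, and take $P^*=P_u$.

For $a\in[1/2,3/2]$, the second derivative in $a$ of the density of $\mathcal N(0,aI_q)$ has $L^1$ norm at most $Cq$. Taylor's formula and (5) give $d_{\rm TV}(\bar P_\beta,P_\beta)\le Cq\varepsilon^2\le C\tau^2$.

Two halfspaces with equal offsets and normals at angle $\alpha$ differ on a set of Gaussian measure at most $\alpha/\pi$. Integrating over the level sets of $\theta$ gives $d_{\rm TV}(P_\beta,P_u)\le\alpha/\pi$. Thus $d_{\rm TV}(P^+,P^*)\le C\tau^2+\alpha\le\lambda'$. □

## 8 Proof of Theorem 2

*Proof.* Take $\mathcal X=\{\|x\|\le\rho\}$ with $\rho=C\sqrt p$. Since $n\le e^p$, the sub-Gaussian norm bound gives $P(\mathcal X^c)\le1/(100n)$. Let $b=\rho^{-k}x^{\otimes k}1_{\mathcal X}$. For an independent copy $x'$ of $x$, conditioning on $x'$ gives
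$$\|P(x^{\otimes k}1_{\mathcal X})\|^2\le\mathbb E\big[\langle x,x'\rangle^k1_{\|x'\|\le\rho}\big]\le(Ck)^{k/2}\rho^k.$$
So for every $P\in\mathcal S$, the vector $Pb$ lies in the centered Euclidean ball of radius $\rho^{-k}(Ckp)^{k/4}$.

Ben-Tal and Nemirovski [3] show that between a ball in $\mathbb R^D$ and its double there is a projection of a polyhedron with $O(D)$ inequalities. Let $\mathcal K$ be this set. The resulting rule is valid.

Since $n\ge p^{2k}$, we have $\rho^k\sqrt D\,\zeta\le(Ckp)^{k/4}$. Thus every admissible $w$ and every unit vector $a$ satisfy
$$\frac1n\sum_iw_i\langle a,x_i\rangle^k\le\Big\|\frac1n\sum_iw_ix_i^{\otimes k}\Big\|\le(Ckp)^{k/4}.$$

With probability at least $0.9$, the inlier indicator $w^\circ$ is admissible and $\|m(w^\circ)-\eta_P\beta^*\|\le C\sqrt{p/n}$. Every admissible $w$ has $\sum_i|w_i-w_i^\circ|\le2\lambda n$. Hölder's inequality gives
$$|\langle a,m(w)-m(w^\circ)\rangle|\le(2\lambda)^{1-1/k}\Big(\frac1n\sum_i(w_i+w_i^\circ)\langle a,x_i\rangle^k\Big)^{1/k}\le C\lambda^{1-1/k}(kp)^{1/4}.$$
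Lemma 1(i) completes the proof. □

## 9 Proof of Corollary 1

*Proof.* For the first claim, apply Theorem 2 with the least even $k\ge1/\epsilon$ and $n=p^{2k}$. Then $(\frac14+\epsilon)(1-\frac1k)>\frac14$, so the error tends to zero.

For the other claims, apply Theorem 1(a) with $\theta=\operatorname{sign}$ and $\tau=1/2$. The inlier law has $\eta_P=1/\sqrt\pi$. When $n\ge Cp$, the conclusion forces an error above $1/2$. Tolerating $\lambda$ therefore requires
$$\log(SDnp)\ge\frac{c\,(\lambda^4p)^{1/3}}{\log^2(np)},$$
which gives both claims. □
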